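# The Exact Complexity of Stationary Points under Weakly Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a uniform Slater's condition, a nearly stationary point of a weakly convex problem with weakly convex constraints can be found at the same oracle rate as without constraints. This leaves open whether non-convex constraints make the task harder, and whether a reformulation can remove them. We answer both questions when the accuracy is written in binary. For every family of such constraints, finding a nearly stationary point is equivalent to solving one of two given problems: a variational inequality over these constraints, or a discrete local search problem. The equivalence already holds for quadratic objectives. For each fixed constraint it gives a dichotomy. The problem is PLS-complete if every component of the feasible set has Euler characteristic zero, and complete for CLS = PPAD ∩ PLS otherwise. In particular, one quadratic constraint in two variables raises box-constrained quadratic programming from CLS-complete to PLS-complete.

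## 1 Introduction

Learning problems with requirements on error rates or fairness lead to models of the form

$$
\min_{x\in\mathcal X} f(x)\qquad\text{s.t.}\qquad g(x)\equiv\max_{i=1,\dots,m}f_i(x)\le 0. \tag{1}
$$

Here $\mathcal X=[0,1]^n$, and the functions are weakly convex and possibly non-smooth. Ma, Lin and Yang (2020) add a quadratic term to both $f$ and $g$ and solve a sequence of convex subproblems. Given a feasible start and a uniform Slater's condition, their method reaches a nearly $\epsilon$-stationary point with $O(\epsilon^{-4})$ subgradients. This rate is optimal even without constraints (Li & Pan, 2026), so its exponent shows no cost for the non-convexity of $g$.

Yet the usual ways of removing a non-convex constraint have a defect. Penalty functions and Lagrangians can have stationary points that are infeasible for (1). Could a better reformulation, over a convex set and perhaps with more variables, avoid all such spurious solutions?

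This is a question about reductions between search problems, with running time polynomial in the input length and $\log(1/\epsilon)$. Two classes are relevant. PLS contains the problems solvable by descending a potential, and PPAD those that reduce to Brouwer's theorem. Over a polytope, finding a stationary point is complete for CLS = PPAD ∩ PLS (Fearnley et al., 2023). We determine what replaces this statement for (1).

### 1.1 Examples of Non-Convex Constraints

**Excluding a known model.** To keep the first $d$ parameters away from a previous solution, one can impose

$$
g_d(x)=\tfrac1{16}-\sum_{i=1}^d\left(x_i-\tfrac12\right)^2\le0. \tag{2}
$$

With quadratic objectives, the problem turns out to be PLS-complete for even $d$ and CLS-complete for odd $d$.

**Neyman–Pearson constraints.** A bound on the average sigmoid loss $\phi(t)=1/(1+e^t)$ can also cut a hole in the domain. On $[-1,1]^2$, let $p(x)=x_1(1-x_1^2)(1-x_2^2)$. The set $\{p>1/5\}$ is a convex region inside the square, and $\nabla p\ne0$ on its boundary.

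No odd derivative of $\phi$ vanishes at zero. Taking finite differences in $a$ therefore shows that $p$ is a $C^1$ limit of linear combinations of the functions $\phi(a^\top x)-1/2$. Replacing $a$ by $-a$ where necessary makes the coefficients positive. So some data set and loss threshold give a regular feasible set homeomorphic to an annulus. This constraint falls on the PLS-complete side.

### 1.2 Contributions

- For every family of constraints with a uniform Slater's condition, in any dimension, the complexity of (1) is exactly the intersection of PLS with the complexity of variational inequalities over that family (Theorem 1). Quadratic objectives are as hard as general weakly convex ones.
- We classify every fixed constraint by the Euler characteristics of the components of its feasible set (Theorem 2).
- The full problem class is PLS-complete under the uniform Slater's condition, but CLS-complete under strong feasibility (Corollary 1).

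## 2 Related Work

Regularized constraints were introduced independently by Ma et al. (2020) and Boob et al. (2023). Later work weakens the constraint qualification (Jia & Grimmer, 2022) or removes the inner loop (Huang & Lin, 2023). All of these bounds are polynomial in $1/\epsilon$.

Daskalakis and Papadimitriou (2011) defined CLS. Fearnley et al. (2023) proved that it equals PPAD ∩ PLS, using a computer-assisted construction on the square. Göös et al. (2022a) gave combinatorial proofs of this and other intersection theorems. Fearnley et al. (2024) proved CLS-completeness for quadratic programs over a box, and Bernasconi et al. (2026) describe a simplification. Theorem 1 recovers this hardness result when the constraint is inactive.

The closest hardness result is due to Hollender and Zampetakis (2023). They prove PLS-completeness for smooth functions on $\mathbb R^2$ given by Turing machines. Their instances are periodic and so can be read as instances on a torus. Over convex domains, PLS-completeness is known for second-order stationarity (Kontogiannis et al., 2026).

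For vector fields, Goldberg and Hollender (2021) place the hairy ball problem in PPAD and point to its connection with the Euler characteristic. The role of this invariant in the existence of equilibria on non-smooth sets was studied by Cornet and Czarnecki (2001). We know of no earlier complexity classification of non-convex constraints.

We borrow three devices. The planar encoding of local search adapts the labyrinth of Fearnley et al. (2023). Simulating backpropagation by quadratic penalties is an idea of Fearnley et al. (2024). Our squaring network is a form of Yarotsky's (2017). The new step is a periodic function that lets an arbitrary vector field act as a descent direction.

## 3 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $\Pi_A$ the projection onto a convex set $A$, and $\mathcal N(x)$ the normal cone of the unit cube at $x$. Write $t_+=\max\{t,0\}$ and $\operatorname{clip}(t)=t_+-(t-1)_+$. A function is *$\rho$-weakly convex* if adding $\frac\rho2\|\cdot\|^2$ makes it convex.

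A function is *computable* if it is given by a program that evaluates it at rational points to $k$ bits, in time polynomial in $k$ and the input length. The polynomial is fixed and sufficiently large. All numbers are written in binary.

**Assumption 1.** The constraint $g:\mathbb R^d\to\mathbb R$ comes with rational constants $\hat\rho>\rho>0$ and $\sigma,M>0$ for which the following hold.

- **A.** $g$ is computable, $\rho$-weakly convex, and $M$-Lipschitz on $[-1,2]^d$.
- **B.** (Uniform Slater's condition.) Let $G_x(y)=g(y)+\frac{\hat\rho}2\|y-x\|^2$. Then $\min_{y\in[0,1]^d}G_x(y)\le-\sigma$ for every $x\in[0,1]^d$ with $g(x)\le\sigma$.
- **C.** A rational feasible point is given.

An instance of (1) may have any number $n\ge d$ of variables, with $g$ acting on the first $d$. Assumption 1B then holds on $\mathcal X=[0,1]^n$ as well. Put

$$
S=\{x\in\mathcal X:g(x)\le0\},\quad U=\{x\in\mathcal X:g(x)\le\sigma\},\quad Y(x)=\{y\in\mathcal X:G_x(y)\le0\}.
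$$

For $x\in U$, the set $Y(x)$ is a non-empty convex subset of $S$. For an objective $f$ and a vector field $F$, define

$$
\hat x=\operatorname*{arg\,min}_{y\in Y(x)}\Big\{f(y)+\frac{\hat\rho}2\|y-x\|^2\Big\},\qquad R(x)=\Pi_{Y(x)}\big(x-F(x)\big).
$$

**Definition 1.** A point $x\in U$ is *nearly $\epsilon$-stationary* if $\|x-\hat x\|\le\epsilon$. It is an *$\epsilon$-equilibrium* of $F$ if $\|x-R(x)\|\le\epsilon$.

The first notion is that of Ma et al. (2020). The second is its analogue for variational inequalities: $R(x)=x$ is the KKT condition with $F(x)$ in place of the gradient.

**Definition 2.** Let $\mathcal G$ be a non-empty family of constraints satisfying Assumption 1. The first three problems below receive $g\in\mathcal G$, $n\ge d$ (in unary), and $L,\epsilon>0$.

- **Stat**$(\mathcal G)$: given a computable $\rho$-weakly convex $f$ that is $L$-Lipschitz on $[-1,2]^n$, find a nearly $\epsilon$-stationary point.
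- **QStat**$(\mathcal G)$: the same problem, with $f$ a quadratic polynomial given by its coefficients.
- **VI**$(\mathcal G)$: given a computable $F:U\to\mathbb R^n$ with $\|F\|\le L$ and $\|F(x)-F(x')\|\le L\|x-x'\|^{1/2}$, find an $\epsilon$-equilibrium. There may be none.
- **Iter**: given a circuit for a self-map $C$ of $\{0,\dots,N-1\}$ with $C(j)\ge j$ and $C(0)>0$, find $j$ with $j<C(j)=C(C(j))$.
- **Either**$(\mathcal G)$: given an instance of VI$(\mathcal G)$ and an instance of Iter, solve one of them.

Iter is PLS-complete (Morioka, 2001). The condition $C(j)\ge j$ is enforced by replacing $C(j)$ with $\max\{C(j),j\}$.

A reduction maps instances to solvable instances and maps every solution back, both in polynomial time. The analytic conditions above are promises. A problem belongs to a class if it reduces to a complete problem for that class.

**Lemma 1.** *Let $f$ be as in Stat, $\mu=\hat\rho-\rho$, and $\Lambda=(L\sqrt n+\hat\rho n)/\sigma$. The following hold for $x,x'\in U$.*

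1. *There is $\lambda\in[0,\Lambda]$ such that $\lambda G_x(\hat x)=0$ and $\hat x$ minimizes $f+\lambda g+\frac{(1+\lambda)\hat\rho}2\|\cdot-x\|^2$ over $\mathcal X$.*
2. *The map $x\mapsto\hat x$ is computable, and $\mu\|\hat x-\hat x'\|^2\le2(1+\Lambda)\hat\rho\sqrt n\,\|x-x'\|$.*
3. *$f(\hat x)\le f(x)+\Lambda g(x)_+-\frac\mu2\|x-\hat x\|^2$.*

*For $F$ as in VI, the map $R$ is also computable and $\frac12$-Hölder, with a constant of polynomially many bits.*

All proofs are in the appendix.

## 4 From Vector Fields to Quadratic Objectives

A vector field can circulate around a hole, while no objective can keep decreasing along a loop. We overcome this with a periodic function that appears to decrease forever. Once its auxiliary variable is stationary, its slope is negative everywhere except at points that reveal a solution of Iter.

**Lemma 2 (staircase).** *Given an instance of Iter, let $K=2N$. There is a computable $C^1$ function $P:\mathbb R\times[0,1]\to\mathbb R$, of period one in its first argument $\theta$, with $|P|\le3/2$, $|\partial_\theta P|\le25K$, and an $O(K^2)$-Lipschitz gradient, that has the following property. If*

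$$
\operatorname{dist}\big(-\partial_uP(\theta,u),\mathcal N(u)\big)\le\tfrac18\qquad\text{and}\qquad\partial_\theta P(\theta,u)>-\tfrac12, \tag{3}
$$

*then a solution of Iter can be found in polynomial time from any point within $1/(20K)$ of $(\theta,u)$.*

The next lemma replaces a smooth function, in any dimension, by a quadratic one.

**Lemma 3 (quadratic simulation).** *Let $\Phi:[0,1]^n\to\mathbb R$ and $\nabla\Phi$ be computable and bounded by $L$, and let $\nabla\Phi$ be $L$-Lipschitz. Given $\alpha>0$, one can construct in polynomial time a rational quadratic $q(x,y)$ and a number $\delta>0$ such that, for all $(x,y)$ in the unit cube,*

$$
\operatorname{dist}\big(-\nabla_yq(x,y),\mathcal N(y)\big)\le\delta\quad\Longrightarrow\quad\|\nabla_xq(x,y)-\nabla\Phi(x)\|\le\alpha.
$$

To attach staircases to a vector field we use $n+1$ shifted grids. Let $h\le1$ be a power of two, and put $\gamma=h/(8(n+1))$. For $k=0,\dots,n$, let

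$$
Z_k=h\Big(\mathbb Z+\frac k{n+1}\Big),\qquad D_k(x)=\min_i\operatorname{dist}(x_i,Z_k).
$$

Let $c_k(x)$ be the projection onto $\mathcal X$ of the lower corner of the cell of $Z_k^n$ that contains $x$. Then $\|x-c_k(x)\|\le\sqrt n\,h$. Each coordinate is at distance less than $4\gamma$ from at most one $Z_k$, so

$$
\max_kD_k(x)\ge4\gamma. \tag{4}
$$

Let $\psi(t)=3\operatorname{clip}(t)^2-2\operatorname{clip}(t)^3$, and define

$$
\omega_k(x)=\prod_{i=1}^n\psi\big(\operatorname{dist}(x_i,Z_k)/\gamma-1\big).
$$

This cutoff has a Lipschitz gradient. It vanishes when $D_k\le\gamma$ and equals one when $D_k\ge2\gamma$.

**Algorithm 1** (reduction from Either to QStat)

1. **Input:** an instance $(g,F,\epsilon)$ of VI with $\epsilon\le1$, and an instance of Iter. Put $v(x)=R(x)-x$.
2. Choose $h$ so that $M\sqrt n\,h\le\sigma$, and so that $v$ varies by at most $\epsilon/8$ between points of $U$ at distance at most $\sqrt n\,h$.
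3. Let $v_k(x)$ be a deterministic evaluation of $v$ at $c_k(x)$ to accuracy $\epsilon/8$, projected onto $[-1,1]^n$. The evaluation has a polynomial time limit, and its output is arbitrary if $c_k(x)\notin U$.
4. Set $H=144n(n+1)/(\gamma\epsilon^2)$ and $\beta=\epsilon^2/(12800\,n(n+1)HK)$. For $u\in[0,1]^{n+1}$, define
$$
\Phi(x,u)=\frac1H\sum_{k=0}^n\omega_k(x)\,P\big(H\langle v_k(x),x\rangle,\,u_k\big). \tag{5}
$$
5. Apply Lemma 3 to $\Phi$ with $\alpha=\beta/(2\sqrt n)$, obtaining $q(x,u,y)$ and $\delta$.
6. **Output:** the same constraint $g$, a positive multiple of $q$ that is $\rho$-weakly convex, and the tolerance $\epsilon'$ chosen in Appendix A.4.

The factor $1/H$ makes the derivatives of the cutoffs negligible. What remains of $\nabla_x\Phi$ is a combination of vectors close to $v(x)$, with negative coefficients unless Iter is solved.

**Theorem 1.** *For every family $\mathcal G$, the problems Stat$(\mathcal G)$, QStat$(\mathcal G)$ and Either$(\mathcal G)$ are equivalent under polynomial-time reductions. Thus a total search problem reduces to QStat$(\mathcal G)$ if and only if it belongs to PLS and reduces to VI$(\mathcal G)$. All three problems are CLS-hard.*

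### 4.1 Complexity for a Fixed Constraint

We now fix $g$, while $n$, $f$ and $\epsilon$ remain part of the input. The set $S_g=\{x\in[0,1]^d:g(x)\le0\}$ has finitely many connected components. Each has a well-defined Euler characteristic $\chi$, the alternating sum of its Betti numbers.

**Theorem 2.** *Let $g$ satisfy Assumption 1.*

1. *If every component of $S_g$ has $\chi=0$, then Stat$(\{g\})$ and QStat$(\{g\})$ are PLS-complete.*
2. *Otherwise, both problems are CLS-complete.*

**Remark 1.** This answers the question about reformulations. In case 2, problem (1) can be converted in polynomial time into a box-constrained quadratic program, every sufficiently accurate KKT point of which decodes to a solution of (1). This holds even if the feasible set is not contractible.

In case 1 there is no such conversion unless PLS ⊆ PPAD. The same applies to any penalty problem, Lagrangian game or variational inequality over a convex set whose solution lies in PPAD. The inclusion PLS ⊆ PPAD is believed to be false, and it fails in the black-box model (see Göös et al., 2022b).

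**Remark 2.** Difficulty does not grow with the number of holes. A connected planar feasible set with $k$ holes has $\chi=1-k$. It gives a PLS-complete problem for $k=1$ and a CLS-complete problem for every other $k$.

### 4.2 Complexity for Constraints Given in the Input

The strong feasibility condition of Boob et al. (2023) supplies one point that is strictly feasible for every subproblem. Ma et al. (2020) work with the weaker uniform Slater's condition. The two conditions give the same oracle rate but lead to different completeness results.

**Corollary 1.**

1. *For the constraint (2), QStat$(\{g_d\})$ is PLS-complete if $d$ is even and CLS-complete if $d$ is odd.*
2. *For the family of all constraints satisfying Assumption 1, Stat and QStat are PLS-complete.*
3. *For any family in which the inequality of Assumption 1B holds at every $x\in[0,1]^d$, both are CLS-complete. This includes strong feasibility.*

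## 5 Conclusion

We characterized the complexity of nearly stationary points under weakly convex constraints. It is always the intersection of local search with the corresponding equilibrium problem. For a fixed constraint, the Euler characteristic decides whether the problem is equivalent to one with convex constraints or is as hard as any local search problem. The hardness results concern exponentially small tolerances and allow the objective to use additional box-constrained variables. For inverse-polynomial tolerances and polynomially bounded constants, the regularized subgradient method remains efficient.

## A Appendix

Every parameter chosen below has polynomially many bits and can be computed in polynomial time.

### A.1 Proof of Lemma 1

The subproblem defining $\hat x$ is convex and has a Slater point with margin $\sigma$, so it has a Lagrange multiplier $\lambda$. Its objective varies by at most $L\sqrt n+\hat\rho n$ on $\mathcal X$. Evaluating the Lagrangian at the Slater point gives $\lambda\le\Lambda$. This proves part 1.

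It follows that $\hat x$ minimizes over $\mathcal X$ the $\mu$-strongly convex function

$$
E_x(y)=f(y)+\frac{\hat\rho}2\|y-x\|^2+\Lambda G_x(y)_+.
$$

Hence $E_x(y)\ge E_x(\hat x)+\frac\mu2\|y-\hat x\|^2$ for all $y\in\mathcal X$. Taking $y=x$ proves part 3.

Add this inequality for $(x,y)=(x,\hat x')$ and $(x',\hat x)$, and use $|E_x-E_{x'}|\le(1+\Lambda)\hat\rho\sqrt n\|x-x'\|$ on $\mathcal X$. This gives the estimate in part 2. A computable convex function can be minimized over a cube to $k$ bits in polynomial time (Grötschel et al., 1988, Section 4.3). By strong convexity, this computes $\hat x$.

Finally, $R(x)$ is $\hat x$ for the linear objective $\hat\rho\langle F(x),\cdot\rangle$. For fixed $x$ it is $1$-Lipschitz in the vector $F(x)$, since projections are non-expansive. The claims about $R$ follow from part 2. ∎

### A.2 Proof of Lemma 2

**A planar graph.** Call $i$ *active* if $C(i)>i$. On the points $(i,j)$ with $0\le j\le i<N$, draw arcs by the following rule.

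- If $i$ is active and $j<i$, draw an arc to $(i,j+1)$.
- Otherwise, if $C(j)>i$, draw an arc to $(i+1,j)$.

Each point has at most one outgoing arc, and the origin has one.

Suppose $(i,j)$ has an incoming arc and no outgoing arc. Every point in an active column has an outgoing arc, so $i$ is inactive and the incoming arc comes from $(i-1,j)$. This gives $j<i\le C(j)$. The absence of an outgoing arc gives $C(j)\le i$. Hence $C(j)=i$, and $j$ solves Iter.

Let $O\subset\mathbb Z^2$ consist of the quadrant $\{p:p_1\le0,\ p_2\le0\}$ and the points $2a$, $a+a'$, $2a'$ for all arcs $a\to a'$. This set has two properties.

**(a)** *If $p\in O$ and $p+e_1,p+e_2\notin O$, then $p=2(i,j)$ where $j$ solves Iter.* Every quadrant point, arc midpoint and doubled tail of an arc has a right or upper neighbor in $O$. So $p$ must come from a point of the kind just considered.

**(b)** *If $p+e_1,p+e_2\in O$, then $p+e_1+e_2\in O$.* The two points have the same coordinate sum. This sum is non-zero, because the origin is the only point of $O$ with sum zero. If it is negative, both points lie in the quadrant and the claim is clear.

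If it is positive, both points come from arcs. Their parities differ in both coordinates, and no point from an arc has two odd coordinates, so both are midpoints. Their arcs then have either the common tail $p/2$ or the common head $(p+e_1+e_2)/2$. A common tail is impossible, which proves (b).

**Interpolation.** Define $b:\mathbb R^2\to[0,1]$ on the cell $p+[0,1]^2$ by bilinear interpolation of the indicator of $O$, using the weights $\psi(w_1-p_1)$ and $\psi(w_2-p_2)$. Then $b$ is $C^1$, its gradient is $O(1)$-Lipschitz, and its partial derivatives satisfy $|b_1|,|b_2|\le3/2$.

Let $o_{00},o_{10},o_{01},o_{11}\in\{0,1\}$ be the corner values of a cell. In this cell,

$$
b_1<0\ \Rightarrow\ o_{00}>o_{10}\ \text{ or }\ o_{01}>o_{11},\qquad b_2<0\ \Rightarrow\ o_{00}>o_{01}\ \text{ or }\ o_{10}>o_{11}.
$$

Two of the four combinations are impossible for binary values, and (b) excludes a third. So *if both partial derivatives are negative, the cell is one described in* (a).

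**The staircase.** For $|\theta|\le1/2$ and $u\in[0,1]$, set

$$
w_1=8K\theta+K(2u-1),\qquad w_2=8K\theta-K(2u-1),\qquad P(\theta,u)=-\theta-b(w).
$$

Outside $(-1,K-1)^2$ only the quadrant contributes to $b$, so there

$$
b(w)=(1-\psi(w_1))(1-\psi(w_2)).
$$

Thus $P=-\theta-1$ for $\theta\le-1/4$ and $P=-\theta$ for $\theta\ge1/4$, and $P$ extends to a periodic $C^1$ function. The same formula gives $b_2=0$ when $u=1$ and $b_1=0$ when $u=0$, because $|w_1-w_2|=2K$ in these cases. The stated bounds follow from

$$
\partial_\theta P=-1-8K(b_1+b_2),\qquad\partial_uP=-2K(b_1-b_2).
$$

Now assume (3). Its second condition says that $b_1+b_2<-1/(16K)$. If $u=1$, then $b_2=0$ and the first condition gives $b_1\ge-1/(16K)$, a contradiction. The case $u=0$ is symmetric. So $0<u<1$ and $|b_1-b_2|\le1/(16K)$, which forces $b_1<0$ and $b_2<0$.

Consequently $|\theta|<1/4$ modulo one, and $w_2\in[2j,2j+1]$ for a solution $j$. The given approximation determines $w_2$ to within $1/2$. It remains to test a constant number of candidates for $j$. ∎

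### A.3 Proof of Lemma 3

A *network* consists of gates $t_j=(a_j)_+$ for $j=1,\dots,\ell$, and an affine output $o(x,t)$. Each $a_j$ is a rational affine function of $x,t_1,\dots,t_{j-1}$.

Let $0<\eta<1/2$. At an input $x$, slopes $s_j\in[0,1]$ are *$\eta$-admissible* if $s_j=1$ whenever $a_j>\eta$ and $s_j=0$ whenever $a_j<-\eta$. They define *formal gradients* through linearity and the rules $\dot x_i=e_i$ and $\dot t_j=s_j\dot a_j$.

We first build a network for which every admissible $\dot o$ is close to $\nabla\Phi$. We then convert it into a quadratic.

**Step 1: products.** We compute $|r|$ as $2r_+-r$. Its formal gradient is $\tau\dot r$, where $|\tau|\le1$ and $|\tau|r|-r|\le2\eta$.

For $|r_0|\le1$, define $r_{j+1}=|r_j|-2^{-j-1}$. Then $|r_j|\le2^{-j}$ and $\|\dot r_j\|\le\|\dot r_0\|$. Squaring the recursion and summing gives

$$
Q:=\sum_{j<J}\big(2^{-j}|r_j|-4^{-j-1}\big)=r_0^2-r_J^2.
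$$

The formal gradients satisfy $2^{-j}\tau_j\dot r_j+2r_{j+1}\dot r_{j+1}=2\tau_j|r_j|\dot r_j$. Summing these identities gives

$$
\|\dot Q-2r_0\dot r_0\|\le(2^{1-J}+4J\eta)\|\dot r_0\|.
$$

Now suppose two inputs and their formal gradients are bounded by $B$. By scaling and the identity $4tt'=(t+t')^2-(t-t')^2$, a network of size $O(\log(B/\kappa))$ computes their product and obeys the product rule, both with error at most $\kappa$, provided $\eta$ is small enough.

**Step 2: local affine models.** Use the shifted grids of Section 4, with a new mesh $h$ to be chosen. For each $i$ and $k$, let $\xi=x_i+h(1-k/(n+1))\in[0,2]$. Its distance to $h\mathbb Z$ equals $\operatorname{dist}(x_i,Z_k)$.

Starting from $r=\xi$, apply $r\leftarrow|r-z|$ for $z=1,1/2,\dots,h$. Each step preserves the distance to $h\mathbb Z$, which at the end equals $h/2-|r-h/2|$. Using $\min\{a,a'\}=a-(a-a')_+$, we obtain a network for $D_k$ with $\|\dot D_k\|\le1$.

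Put $\pi_k=\operatorname{clip}(D_k/\gamma-2)$. Then $\|\dot\pi_k\|\le1/\gamma$, and

$$
D_k\le\gamma\ \Rightarrow\ (\pi_k,\dot\pi_k)=(0,0),\qquad D_k\ge4\gamma\ \Rightarrow\ (\pi_k,\dot\pi_k)=(1,0). \tag{6}
$$

Next, start again from $r=\xi$. For $z=1,1/2,\dots,h$, compute the bit $\operatorname{clip}(1/2+(r-z)/\gamma)$ and subtract $z$ times this bit from $r$. If $D_k\ge\gamma$, every argument of clip is at most $-1/2$ or at least $3/2$. The bits then identify the cell of $x$ exactly, and their formal gradients are zero.

A Boolean circuit of polynomial size maps these bits to rounded coefficients of the first-order Taylor polynomial of $\Phi$ at $c_k(x)$. Implement its NAND gates as $1-(a+a'-1)_+$. Let $A_k$ be the affine expression in $x$ with the computed coefficients.

For now, assume that products are exact and obey the product rule exactly. If $D_k\ge\gamma$, the coefficients have zero formal gradient. With fine enough rounding, we then have

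$$
|A_k-\Phi(x)|\le Lnh^2,\qquad\|\dot A_k-\nabla\Phi(x)\|\le2L\sqrt n\,h. \tag{7}
$$

**Step 3: combining the models.** Put $T_{-1}=0$ and $T_k=\pi_kA_k+(1-\pi_k)T_{k-1}$. Then

$$
\dot T_k=\pi_k\dot A_k+(1-\pi_k)\dot T_{k-1}+(A_k-T_{k-1})\dot\pi_k.
$$

By (4) and (6), some index $k$ has $(T_k,\dot T_k)=(A_k,\dot A_k)$ and satisfies (7). At each later index, either $D_k\le\gamma$ and nothing changes, or (7) applies. So the error in value stays at most $Lnh^2$, and the bound on the gradient error grows by at most $2Lnh^2/\gamma$ per index. Therefore

$$
\|\dot T_n-\nabla\Phi(x)\|\le2L\sqrt n\,h+16Ln^2(n+1)h.
$$

Choose $h$ so that this is at most $\alpha/4$.

All values and formal gradients in this construction are bounded by $2^{\mathrm{poly}}$, even when a bit extraction fails. There are polynomially many products, and their results enter only affine operations and further products. Replacing them by the networks of Step 1 therefore changes the final gradient by at most $2^{\mathrm{poly}}\kappa$, where the factor is independent of $\kappa$. Choosing $\kappa$ and then $\eta$ small gives a network with

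$$
\|\dot o-\nabla\Phi(x)\|\le\alpha/2 \tag{8}
$$

for all $x\in[0,1]^n$ and all $\eta$-admissible slopes.

**Step 4: the quadratic.** Replace $t_j$ by $t_j/B^j$ and $\eta$ by $\eta/B^\ell$, for a large $B$. This preserves (8). It lets us assume that the absolute values of the coefficients of each $a_j$, including the constant, sum to at most $1/2$.

For $y=(p,p')\in[0,1]^{2\ell}$, write $a_j=a_j(x,p)$ and define

$$
q(x,y)=o(x,p)+W\sum_{j=1}^\ell\Big[\tfrac12(p_j-p_j'-a_j)^2+p_jp_j'\Big],\qquad\delta=\frac\alpha{4\ell}.
$$

Put $\nu_j=W(a_j-p_j+p_j')$ and $\varphi_j=\partial_{p_j}o+\sum_{l>j}\nu_l\,\partial_{p_j}a_l$. Then

$$
\partial_{p_j}q=W(p_j-a_j)+\varphi_j,\qquad\partial_{p_j'}q=W(p_j'+a_j),\qquad\nabla_xq=\nabla_xo+\sum_j\nu_j\nabla_xa_j.
$$

If $\operatorname{dist}(-\nabla_yq,\mathcal N(y))\le\delta$, it follows that

$$
|p_j-\operatorname{clip}(a_j-\varphi_j/W)|\le\delta/W,\qquad|p_j'-\operatorname{clip}(-a_j)|\le\delta/W. \tag{9}
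$$

Since $|a_j|\le1/2$, we have $a_j=\operatorname{clip}(a_j)-\operatorname{clip}(-a_j)$. So (9) gives

$$
|\nu_j-s_j\varphi_j|\le2\delta, \tag{10}
$$

where $s_j\in[0,1]$ is the mean slope of clip between $a_j$ and $a_j-\varphi_j/W$. If $\varphi_j=0$, we take $s_j=1$ for $a_j>0$ and $s_j=0$ otherwise.

By the coefficient bound, $\|\varphi\|_1\le\|\nabla_po\|_1+\frac12\|\nu\|_1$. With (10), this gives $\|\varphi\|_1\le2\|\nabla_po\|_1+2\ell\delta$, independently of $W$. We can therefore fix $W$ so that $(|\varphi_j|+\delta)/W\le\eta/2$ for all $j$.

Let $t$ be the vector of exact gate values at $x$. By (9), $\|p-t\|_\infty\le\eta/2+\frac12\|p-t\|_\infty$. Hence $|a_j(x,p)-a_j(x,t)|\le\eta/2$. If $|a_j(x,t)|>\eta$, then $a_j$ and $a_j-\varphi_j/W$ both have the sign of $a_j(x,t)$, and both are less than one. So the slopes $s_j$ are $\eta$-admissible.

Define $\nu^*$ backwards by $\nu_j^*=s_j\big(\partial_{p_j}o+\sum_{l>j}\nu_l^*\partial_{p_j}a_l\big)$. The chain rule gives $\dot o=\nabla_xo+\sum_j\nu_j^*\nabla_xa_j$. By (10),

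$$
\|\nu-\nu^*\|_1\le2\ell\delta+\tfrac12\|\nu-\nu^*\|_1.
$$

Thus $\|\nabla_xq-\dot o\|\le2\ell\delta=\alpha/2$. Together with (8), this proves the lemma. ∎

### A.4 Proof of Theorem 1

QStat is a special case of Stat. For the equivalence, it suffices to reduce Stat to both VI and Iter, and Either to QStat.

**Stat reduces to VI.** Take $F(x)=x-\hat x$, which is a valid field by Lemma 1. Then $R(x)=\hat x$, so the two instances have the same solutions. Solutions exist, because a minimizer of $f$ over $S$ is a fixed point of the continuous map $x\mapsto\hat x$.

**Stat belongs to PLS.** The states are the points of a fine grid in $\mathcal X$ at which $g$, evaluated to accuracy $\sigma/4$, is at most $\sigma/2$. All states lie in $U$, and every grid point close enough to $S$ is a state. Assumption 1C supplies an initial state.

The successor of $x$ is a rounded approximation of $\hat x$. The potential is an approximation of $f+\Lambda g_+$. Choose the precisions so that their total effect on a potential difference is below $\mu\epsilon^2/4$. By Lemma 1(3), the potential then decreases whenever $\|x-\hat x\|>\epsilon$.

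**Either reduces to QStat.** Run Algorithm 1. In (5), $v_k$ is constant on each cell of its grid, and $\omega_k$ vanishes near the cell boundaries. So $\Phi$ satisfies the hypotheses of Lemma 3 with a bound of size $2^{\mathrm{poly}}$, and the algorithm runs in polynomial time.

Let $cq$ be the output objective and $\Lambda$ its multiplier bound. Let $z=(x',u',y')$ be nearly $\epsilon'$-stationary, and write $\hat z=(x,u,y)$ and $v=v(x)$. Note that $x\in S$.

By Lemma 1(1), $\hat z$ minimizes $cq+\lambda g+\frac{(1+\lambda)\hat\rho}2\|\cdot-z\|^2$ over the cube. Since $g$ does not involve $(u,y)$,

$$
\operatorname{dist}\big(-\nabla_{(u,y)}q(\hat z),\mathcal N(u,y)\big)\le(1+\Lambda)\hat\rho\epsilon'/c.
$$

Since $G_x$ is convex and $G_x(x+v)\le0$, we have $g(x+tv)\le(1-t)g(x)$ for $t\in[0,1]$. Complementarity gives $-\lambda g(x)\le\Lambda\hat\rho\epsilon'^2/2$. Moving from $\hat z$ in the direction $(v,0,0)$ therefore yields

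$$
c\langle\nabla_xq(\hat z),v\rangle\ge-(1+\Lambda)\hat\rho\sqrt n\,\epsilon'-\Lambda\hat\rho\epsilon'^2/2.
$$

Choose $\epsilon'$ so that both errors, expressed for $q$, are at most $\min\{\delta,\beta/2\}$. We also require that $\epsilon'<\gamma$, that $(H\sqrt n+1)\epsilon'\le1/(20K)$, and that $v(\cdot)$ vary by at most $\epsilon/2$ over distance $\epsilon'$. Lemma 3 now gives

$$
\operatorname{dist}\big(-\partial_{u_k}\Phi(x,u),\mathcal N(u_k)\big)\le\beta\ \text{ for all }k,\qquad\langle\nabla_x\Phi(x,u),v\rangle\ge-\beta. \tag{11}
$$

Suppose $\|v\|>\epsilon/2$. Steps 2 and 3 of the algorithm give $c_k(x)\in U$ and $\|v_k(x)-v\|\le\epsilon/4$. Hence

$$
\epsilon^2/8\le\langle v_k(x),v\rangle\le n.
$$

With $\theta_k=H\langle v_k(x),x\rangle$, differentiating (5) gives

$$
\langle\nabla_x\Phi,v\rangle=\sum_k\omega_k\,\partial_\theta P(\theta_k,u_k)\langle v_k,v\rangle+\frac1H\sum_kP(\theta_k,u_k)\langle\nabla\omega_k,v\rangle.
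$$

The second term is at most $9n(n+1)/(4\gamma H)=\epsilon^2/64$. Call $k$ *heavy* if $\omega_k(x)\ge8H\beta$. The other indices contribute at most $200n(n+1)HK\beta=\epsilon^2/64$ to the first sum. By (4), some heavy index has $\omega_k(x)=1$.

If $\partial_\theta P(\theta_k,u_k)\le-1/2$ for all heavy $k$, then

$$
\langle\nabla_x\Phi,v\rangle\le-\frac{\epsilon^2}{16}+\frac{\epsilon^2}{32}<-\beta,
$$

contradicting (11). So some heavy $k$ has $\partial_\theta P(\theta_k,u_k)>-1/2$. Since $\partial_{u_k}\Phi=(\omega_k/H)\,\partial_uP$, the first part of (11) shows that (3) holds at $(\theta_k,u_k)$.

For this $k$ we have $D_k(x)>\gamma>\epsilon'$, so $v_k(x')=v_k(x)$. The known point $(H\langle v_k(x'),x'\rangle,u_k')$ is therefore within $1/(20K)$ of $(\theta_k,u_k)$, and Lemma 2 solves Iter.

The decoder tries this for every $k$ and checks the candidates. If none solves Iter, then $\|v(x)\|\le\epsilon/2$. In that case it returns $x'$, which is an $\epsilon$-equilibrium.

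**CLS-hardness.** Finding an approximate fixed point of a computable Lipschitz self-map $T$ of a cube is PPAD-hard (Papadimitriou, 1994). Fix any $g\in\mathcal G$, append the variables $y$ of this cube, and set $F(x,y)=(0,y-T(y))$.

By Lemma 1(1), the $y$-block of $R(x,y)$ is $y+(T(y)-y)/(1+\lambda)$. An $\epsilon$-equilibrium therefore satisfies $\|T(y)-y\|\le(1+\Lambda)\epsilon$. So every problem in PPAD ∩ PLS reduces to Either$(\mathcal G)$. ∎

### A.5 Proof of Theorem 2

We use three published results.

- **Lefschetz–Hopf theorem** (Dold, 1972, VII.6). On a compact neighborhood retract in $\mathbb R^d$, a self-map homotopic to the identity has fixed point index $\chi$. If its fixed points lie in an open subset of $\mathbb R^d$ contained in the retract, the index is the Brouwer degree of the identity minus the map on that subset.
- **Hopf's extension theorem** (Hirsch, 1976, Section 5.1). Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with $d\ge2$. A continuous map $\overline\Omega\to\mathbb R^d$ with no zero on $\partial\Omega$ and degree zero agrees on $\partial\Omega$ with a continuous map that has no zero. (Apply the version for manifolds to a connected smooth domain in $\Omega$ containing all zeros.)
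- **Multiple sources** (Goldberg & Hollender, 2021). Take a directed graph given by successor and predecessor circuits, with in-degrees and out-degrees at most one, and a non-empty explicit list of sources. Finding a sink or an unlisted source is in PPAD.

**Step 1: a degree formula.** In this step $S$, $U$ and $Y$ are taken in dimension $d$, so $S=S_g$. We write $\Pi$ for projection onto the unit cube, and put

$$
\Omega=\{x\in(0,1)^d:g(x)<0\},\qquad V=\{x\in\mathbb R^d:g(\Pi x)<\sigma\}.
$$

For $x\in V$, define

$$
I(x)=(1-\kappa)\operatorname*{arg\,min}_{y\in[0,1]^d}G_{\Pi x}(y)+\kappa\big(\tfrac12,\dots,\tfrac12\big).
$$

Strong convexity makes $I$ continuous. By Assumption 1B, a small fixed $\kappa>0$ gives $G_{\Pi x}(I(x))<0$ for all $x\in V$. Thus $I(x)\in\Omega\cap Y(\Pi x)$. For $x\in S$, convexity of $G_x$ shows that the half-open segment $(x,I(x)]$ lies in $\Omega$.

For each component $\Omega_0$ of $\Omega$, put $V_0=I^{-1}(\Omega_0)$ and $S_0=S\cap V_0$. The sets $V_0$ are open and disjoint, and they cover $S$. The segments show that $\Omega_0\subseteq S_0\subseteq\overline{\Omega_0}$. Since $S_0$ is both open and closed in $S$, it equals $\overline{\Omega_0}$. These sets are therefore the components of $S$, and by compactness there are finitely many.

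For $x\in V_0$, the convex set $Y(\Pi x)\subseteq S$ contains $I(x)$, so it lies in $S_0$. Hence $x\mapsto\Pi_{Y(\Pi x)}(\Pi x)$ retracts $V_0$ onto $S_0$. This map is continuous by Lemma 1 with $f=0$. On $S_0$, the segments give a homotopy from the identity to $I$, and all fixed points of $I$ lie in $\Omega_0$. The Lefschetz–Hopf theorem yields

$$
\deg(\mathrm{id}-I,\Omega_0,0)=\chi(S_0). \tag{12}
$$

**Step 2: all components have $\chi=0$.** Here $d\ge2$, since intervals have $\chi=1$. By (12) and Hopf's theorem, there is a continuous field $F$ on $S$ that has no zero and equals $\mathrm{id}-I$ on $S\setminus\Omega$. Extend it continuously to the cube.

This field has no exact equilibrium. Indeed, $R(x)=x$ implies that $x\in S$ and $\langle F(x),y-x\rangle\ge0$ for all $y\in Y(x)$. If $x\in\Omega$, then $x$ is interior to $Y(x)$, so $F(x)=0$, which is false. If $x\notin\Omega$, then $x\ne I(x)$, and $y=I(x)$ gives $-\|x-I(x)\|^2\ge0$, which is also false.

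By continuity and compactness, $\|x-R(x)\|\ge3\epsilon_0$ on $U$ for some rational $\epsilon_0>0$. Replace $F$ by a rational polynomial field within $\epsilon_0$ of it. Since projections are non-expansive, this is a fixed instance of VI$(\{g\})$ with no $\epsilon_0$-equilibrium.

Pairing this instance with any instance of Iter reduces Iter to Either$(\{g\})$. Theorem 1 now proves part 1.

**Step 3: some component has $\chi(S_0)\ne0$.** By Theorem 1, it suffices to show that VI$(\{g\})$ is in PPAD.

Fix a finite union $Q$ of cubes from a dyadic grid, with $S_0\subset\operatorname{int}Q$ and $Q\subset V_0$. Fix a rational $c$ with $0<c\le\min\{1,\operatorname{dist}(\partial Q,S_0)\}$. We use Freudenthal triangulations. For mesh $h$, these are cut out by the hyperplanes $z_i\in h\mathbb Z$ and $z_i-z_j\in h\mathbb Z$.

Choose a rational map $a:Q\to\mathbb R^d$ within $c/4$ of $\mathrm{id}-I$ that is piecewise affine on such a triangulation of dyadic mesh. After a small perturbation, its zeros are finite in number, non-degenerate, and interior to simplices. On $\partial Q$ we have $\|x-I(x)\|\ge c$. So, by (12), the signs of the Jacobian determinants at the zeros of $a$ sum to $\chi(S_0)$. All these data depend only on $g$.

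Now take an instance of VI with variables $z=(x,y)\in\mathbb R^d\times\mathbb R^{n-d}$. On $Q'=Q\times[-1,2]^{n-d}$, define

$$
\Theta(z,t)=(1-t)\big(a(x),\,y-\tfrac12\mathbf 1\big)+t\big(z-R(\Pi z)\big),\qquad0\le t\le1.
$$

Both $(I(x),\frac12\mathbf 1)$ and $R(\Pi z)$ lie in the convex set $Y(\Pi x)\times[0,1]^{n-d}$. Hence $\Theta(z,t)$ is within $c/4$ of $z-w$ for some $w\in S_0\times[0,1]^{n-d}$. It follows that $\|\Theta\|\ge3c/4$ on $\partial Q'\times[0,1]$.

Interpolate rational approximations of $\Theta$ on a finer dyadic Freudenthal triangulation of $Q'\times[0,1]$, using exact values at $t=0$. By Lemma 1, a mesh with polynomially many bits makes the interpolant $\tilde\Theta$ accurate to $\min\{c/4,\epsilon\}$. It has no zero on $\partial Q'\times[0,1]$. It equals $\Theta$ at $t=0$, because $\Theta(\cdot,0)$ is affine on each fine simplex.

We apply piecewise linear path following (Eaves & Scarf, 1976). For an infinitesimal $\tau>0$, the solutions of $\tilde\Theta=(\tau,\tau^2,\dots,\tau^n)$ form disjoint paths and cycles, with endpoints only at $t=0$ and $t=1$. Take the $n$-dimensional faces that they cross as nodes, and their segments inside simplices as arcs. Direct each segment so that appending its direction to the Jacobian of $\tilde\Theta$ gives a positive determinant. These directions agree along each path. Successors and predecessors are found in polynomial time by lexicographic pivoting.

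There is one endpoint at $t=0$ for each zero of $a$, and it can be located by lexicographic comparisons. It is a source or a sink according to the sign of the Jacobian determinant of $a$. So the numbers of known sources and known sinks differ by $\chi(S_0)$. Reverse all arcs if sinks are in the majority, and then join each known sink to a different known source. This leaves $|\chi(S_0)|\ge1$ listed sources, and every other endpoint lies at $t=1$.

Finding another endpoint is in PPAD by the multiple-source theorem. Its face contains a rational zero $z$ of $\tilde\Theta(\cdot,1)$, which can be computed by linear algebra. Then

$$
\|\Pi z-R(\Pi z)\|\le\|z-R(\Pi z)\|\le\epsilon,
$$

so $\Pi z$ is an $\epsilon$-equilibrium. This proves part 2. ∎

### A.6 Proof of Corollary 1

The constraint (2) satisfies Assumption 1 with $\rho=2$, $\hat\rho=3$ and $\sigma=1/100$. To check condition B, let $r$ be the distance from $x$ to the center of the cube. The inequality $g_d(x)\le\sigma$ gives $r\ge0.22$. If $r\ge0.3$, take $y=x$. Otherwise, move $x$ radially to distance $0.3$. In both cases,

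$$
G_x(y)\le0.0625-0.09+1.5\,(0.08)^2<-\sigma.
$$

For $d\ge2$, the feasible set is connected and homotopy equivalent to the sphere of dimension $d-1$, so $\chi=1+(-1)^{d-1}$. For $d=1$, it consists of two intervals. Theorem 2 gives part 1. Part 2 follows from the case $d=2$ and Theorem 1.

Under the hypothesis of part 3, the proof of Lemma 1 applies on all of $\mathcal X$. So $x\mapsto\hat x$ is a computable Hölder self-map of the cube. Finding a point that it moves by at most $\min\{\epsilon,\sigma/M\}$ is in PPAD (Etessami & Yannakakis, 2010). Such a point lies in $U$ and is nearly $\epsilon$-stationary. Membership in PLS and CLS-hardness follow from Theorem 1. ∎
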